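# Computing the Expected Unserved Energy of Heterogeneous Storage Fleets by Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without storage, generation adequacy indices are computed exactly by convolution. With a heterogeneous storage fleet they are estimated by simulation, because the joint state of charge can take exponentially many values. This paper asks when simulation can be avoided. An optimally discharged fleet is shown to act as a single store operated along the power axis. Convolving along that axis gives the exact distribution of the shortfall in polynomial time, for any number of devices, when the requests form a homogeneous Markov chain of bounded cut rank. Independent, birth–death and bounded-jump models are all covered. With an arbitrary demand trace, exact evaluation is #P-hard even for one two-state generator, although a fully polynomial randomised approximation scheme exists. Allowing a single step of recharging makes approximation NP-hard as well.

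## I. Introduction

Security of supply is usually measured by the loss-of-load expectation (LOLE) and the expected energy-not-served (EENS). For conventional generation, both follow from a convolution of outage distributions [2], with no sampling error however rare the shortfalls. Storage obstructs this calculation, since the power available in one hour depends on the hours before it.

Evans, Tindemans and Angeli [1] showed that discharging the devices with the longest time-to-go first minimises unserved energy, and identified this minimum with the *max energy gap* between two curves. Related results appear in [3], [4]. In their study of the British system, the LOLE without storage is found by convolution, whereas the indices with storage come from 10,000 simulated years. We ask whether convolution can be extended to the system with storage.

Earlier analytical methods avoid the joint state of the fleet. Probabilistic production costing limits expected rather than realised energy use [5], while dynamic programming [6], fluid queues [7] and the decomposition in [8] treat a single store. The recent study [9] describes a fleet as a reflected process with one dimension per device, and concludes that it must in general be modelled unit by unit. Multilevel Monte Carlo [10] and learned importance sampling [11] give substantial measured speed-ups, but remain simulation methods. We know of no earlier polynomial-time exact method for arbitrarily many devices, nor of a hardness result for these indices.

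Our starting point is that the max energy gap depends only on how long the request spends at each power level. The calculation can therefore proceed level by level, without following the fleet through time. We make the following contributions:

- We compute the distribution of the shortfall at every step, and hence EENS and LOLE, exactly and in polynomial time for Markov requests of bounded cut rank.
- We extend this to events of unbounded duration and to a bounded number of demand periods.
- We prove that exact evaluation is #P-hard for one generator and a known demand trace.
- We give estimators, for all Markov requests, whose relative variance is bounded independently of the rarity of shortfalls.
- We prove that one recharging step makes both indices NP-hard to approximate.

Several tools are borrowed. The scalar recursion is Lindley's [12], and for independent requests our algorithm resembles recursions for order statistics [13]. Treating occupation times as a process indexed by level is the idea of Knight [14] and Ray [15]. Cut rank is the quasiseparable order of [16]. The estimators adapt the union sampling of Karp, Luby and Madras [17], a form of which is applied to power networks in [18].

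## II. Problem Framework

We adopt the discrete time model of [1], with central dispatch and no cross-charging. Except in Section V-C, devices only discharge. This covers two cases:

1. A stress window of fixed length, entered in a known state.
2. A shortfall event of random length, with a full recharge between events. In the case study of [1], the fleet was full at the start of 99.4% of events.

As in conventional convolution, powers and energies lie on an integer grid. In complexity statements, the horizon, powers and energies are written in unary, and probabilities are rationals written in binary. The hardness results therefore do not rely on an exponentially fine grid. Proofs are collected in the Appendix.

## III. Mathematical Formulation

### A. Problem description

There are $n$ devices and $T$ steps of unit length. Device $D_i$ has power rating $\bar p_i\ge1$ and initial extractable energy $e_i\ge0$. Its time-to-go $x_i$ is its current energy divided by $\bar p_i$. The *reference* is the sequence of requests $P_1,\dots,P_T$. We fix an integer $M$ at least as large as $\sum_i\bar p_i$ and as every request, and write $a^+\doteq\max\{a,0\}$.

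For $P_t\ge0$, the policy of [1] is

$$
u_i=\bar p_i\min\{(x_i-\hat z)^+,1\},\qquad
\hat z=\inf\Big\{z\ge0:\sum_i\bar p_i\min\{(x_i-z)^+,1\}\le P_t\Big\}. \tag{1}
$$

The shortfall in step $t$ is $\gamma_t\doteq P_t-\sum_iu_i$, and $\Gamma_t\doteq\gamma_1+\dots+\gamma_t$. For a random reference,

$$
\mathrm{EENS}\doteq\mathbb E[\Gamma_T],\qquad \mathrm{LOLE}\doteq\sum_{t=1}^T\mathbb P(\gamma_t>0).
$$

Propagating the distribution of the fleet state through time is expensive even in simple cases. Suppose that

$$
\bar p_i=1,\qquad e_i-e_{i+1}\ge T\quad(e_{n+1}\doteq0),\qquad 0\le P_t\le n. \tag{2}
$$

Consecutive times-to-go then differ by at least one at the start of every step, so (1) runs exactly $D_1,\dots,D_{P_t}$ at full power. Independent uniform requests lead to $\binom{n+T}{n}$ different final states.

### B. Max energy gap

We use the following published result.

**Theorem III.1** ([1, Theorems V.1, V.6 and VI.3]). *Let $R(s)\doteq\sum_{i:\,e_i>s\bar p_i}\bar p_i$ and $\Omega(p)\doteq\int_0^\infty(R(s)-p)^+ds$. For a non-negative reference, the policy (1) minimises unserved energy, and*

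$$
\Gamma_t=\max_{p\ge0}\Big[\sum_{\tau\le t}(P_\tau-p)^+-\Omega(p)\Big].
$$

### C. Reference models

**Definition III.2.** A **Markov reference** is generated by a chain on the states $1,\dots,K$, with initial distribution $\alpha$ and transition matrix $Q$. State $k$ issues the request $v_k\in\{0,\dots,M\}$. A row of $Q$ may sum to less than one, the remainder being the probability that the event ends and all later requests are zero. Both $Q$ and $v$ may depend on time. If neither does, the reference is **homogeneous**.

**Definition III.3.** Number the states of a homogeneous reference so that $v_1\le\dots\le v_K$. Its **cut rank** $r$ is the largest rank of any of the blocks $Q_{\le k,\,>k}$ and $Q_{>k,\,\le k}$.

Independent identically distributed requests have $r\le1$. So do birth–death chains, and chains that either hold their state or redraw it from a fixed distribution. A chain that moves by at most $b$ states per step has $r\le b$.

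**Definition III.4.** A **single-generator reference** is $P_t=d_t+B_t$, where $d_t$ is a known integer trace of demand less installed capacity. The outage indicator $B_t\in\{0,1\}$ is a Markov chain with $B_0=0$, failure probability $\lambda$ and repair probability $\mu$.

## IV. Results on Exact Evaluation

### A. A single store along the power axis

Define

$$
\varphi(k)\doteq\sum_i\min\{k\bar p_i,e_i\},\qquad
h_q\doteq\#\{k\ge1:\varphi(k)-\varphi(k-1)\ge q\},\qquad
N_t(q)\doteq\#\{\tau\le t:P_\tau\ge q\}.
$$

Thus $h_q$ is the number of steps for which the fleet, at full output, supplies its $q$th unit of power. Likewise $N_t(q)$ is the number of steps in which that unit is requested. For unit-power devices, $h_q$ is the $q$th largest energy.

**Lemma IV.1.** *For any non-negative integer reference,*

$$
\Gamma_t=\max_{S\subseteq\{1,\dots,t\}}\Big[\sum_{\tau\in S}P_\tau-\varphi(|S|)\Big]
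=\max_{p\in\{0,\dots,M\}}\ \sum_{q=p+1}^M\big(N_t(q)-h_q\big). \tag{3}
$$

*In particular, $\Gamma_t$ is the integer $W_M$ given by*

$$
W_0=0,\qquad W_q=\big(W_{q-1}+N_t(q)-h_q\big)^+. \tag{4}
$$

Equation (4) describes the depletion of one store, with the power level in the role of time. A single number $W_q$ replaces the $n$ states of charge.

### B. Visit counts

To use (4), we must generate the visit counts of a homogeneous chain in order of level. Fix a vector $\beta$, and give the state sequence $(j_1,\dots,j_t)$ the weight

$$
\alpha_{j_1}Q_{j_1j_2}\cdots Q_{j_{t-1}j_t}\beta_{j_t}.
$$

Let $\pi(\ell)$ be the total weight of the sequences that visit each state $k$ exactly $\ell_k$ times.

Let $\mathcal M$ be the set of $(r+1)\times(r+1)$ non-negative integer matrices whose entries sum to at most $T$. Let $\mathbf m^\circ\in\mathcal M$ have a one in position $(1,1)$ and zeros elsewhere.

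**Lemma IV.2.** *There are rational coefficients $C_k$ such that, whenever $1\le\sum_k\ell_k\le T$,*

$$
\pi(\ell)=\sum_{\mathbf m_1,\dots,\mathbf m_{K-1}\in\mathcal M}\ \prod_{k=1}^KC_k(\mathbf m_{k-1},\mathbf m_k,\ell_k),
\qquad \mathbf m_0=\mathbf m^\circ,\quad \mathbf m_K=0. \tag{5}
$$

*They can be computed in $K^{O(1)}(T+1)^{O((r+1)^2)}$ arithmetic operations.*

### C. Convolution algorithm

Put $v_0=0$ and $v_{K+1}=M$. Let $\Lambda_k(N,w)$ be the result of applying $w\leftarrow(w+N-h_q)^+$ for $q=v_{k-1}+1,\dots,v_k$ in turn. In the algorithm below, $N$ counts the steps not yet assigned to a state.

> **Algorithm 1: convolution over power levels, for horizon $t$**
>
> 1. Set $f_0(\mathbf m^\circ,t,0)=1$, and set all other entries of $f_0,\dots,f_K$ to zero.
> 2. For $k=1,\dots,K$, for every $(\mathbf m,N,w)$, every $\mathbf m'\in\mathcal M$ and every $\ell\in\{0,\dots,N\}$, add $C_k(\mathbf m,\mathbf m',\ell)\,f_{k-1}(\mathbf m,N,w)$ to $f_k\big(\mathbf m',N-\ell,\Lambda_k(N,w)\big)$.
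> 3. For every $w$, assign the weight $f_K(0,0,w)$ to the outcome $\Gamma_t=\Lambda_{K+1}(0,w)$.

**Theorem IV.3.** *Consider any fleet and any homogeneous Markov reference of cut rank $r$. Given $h_1,\dots,h_M$, the distributions of $\gamma_1,\dots,\gamma_T$ can be computed exactly in*

$$
(KM)^{O(1)}(T+1)^{O((r+1)^2)}
$$

*arithmetic operations. For fixed $r$, EENS and LOLE are computable exactly in polynomial time.*

Two cases have explicit non-negative coefficients.

For independent identically distributed requests, $\pi$ is multinomial when $\beta=\mathbf 1$. The index $\mathbf m$ can be dropped and $C_k$ replaced by $\binom N\ell\alpha_k^\ell$. The distribution of $\Gamma_T$ then takes $O(M^2T^3)$ operations.

For a birth–death event that starts in state 1 and ends by stepping down from it, let $\lambda_k,\mu_k,\sigma_k$ be the probabilities of moving up, moving down and staying. The index $\mathbf m$ reduces to a number of upcrossings, as in [14]. The coefficient $C_k(m,m',\ell)$ is that of $s^\ell Y^{m'}$ in $\big(s\mu_k/(1-s\sigma_k-s\lambda_kY)\big)^m$.

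**Corollary IV.4.** *For fixed $r$ and $J$, both indices are computable exactly in polynomial time if the horizon consists of $J$ periods, in each of which the reference is homogeneous with cut rank at most $r$.*

**Corollary IV.5.** *Suppose that a homogeneous reference has $v_1\ge1$ and that $Q$ has spectral radius below one. Put $\bar e\doteq\sum_ie_i$. Over the whole event,*

$$
\mathrm{EENS}=\sum_{t\le\bar e}\mathbb E[\gamma_t]+\alpha^{\mathsf T}Q^{\bar e}(I-Q)^{-1}v,\qquad
\mathrm{LOLE}=\sum_{t\le\bar e}\mathbb P(\gamma_t>0)+\alpha^{\mathsf T}Q^{\bar e}(I-Q)^{-1}\mathbf 1.
$$

*For fixed $r$, both are computable exactly in polynomial time.*

For a stationary system with a full recharge between events, multiplying by the event frequency gives the annual indices.

## V. Results for General References

### A. Hardness of exact evaluation

The model in [1] combines demand traces with two-state generators. One such generator already makes exact evaluation hard.

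**Theorem V.1.** *For single-generator references with $d_t\ge0$, computing EENS and computing LOLE are both #P-hard under polynomial-time Turing reductions. This holds with all devices of unit power, and with $(\lambda,\mu)$ restricted to any fixed non-empty open subset of $(0,1)^2$.*

Such a reference consists of $T$ periods of cut rank at most one. It is also homogeneous on the $2T$ states $(t,B_t)$. Hence neither bound in Corollary IV.4 can be dropped unless $\mathrm P=\mathrm{NP}$.

### B. Approximation with bounded relative error

Although exact evaluation is hard, each candidate for the max energy gap can be treated by an ordinary convolution. This is enough to guide sampling.

**Theorem V.2.** *For every Markov reference there are unbiased estimators of EENS and LOLE, each sampled in polynomial time, with variances at most*

$$
\frac n4\,\mathrm{EENS}^2\qquad\text{and}\qquad\frac{(n+1)T}{4}\,\mathrm{LOLE}^2
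$$

*respectively. Both indices therefore admit a fully polynomial randomised approximation scheme.*

The running time is polynomial in $K$, which is large if the state records many different generators. For short windows, Appendix G gives a variant that is polynomial in the number of generators and in $2^T$.

### C. Recharging

We now allow a negative request, representing a surplus. Such a step has no shortfall. We need only one property of the recharge policy in [1]: at unit efficiency, if the surplus is at least the sum of the charge ratings, each device gains the lesser of its charge rating and its free capacity.

**Theorem V.3.** *For single-generator references with exactly one step in which $d_t<0$, it is NP-hard to approximate either EENS or LOLE within a factor $2^{T^{1/3}}$. This holds for initially full, lossless devices with unit discharge power and individual charge ratings.*

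Theorem V.2 therefore does not extend to partial recharging unless $\mathrm{NP}=\mathrm{RP}$. The hard instances involve exponentially rare shortfalls, as is to be expected, since direct simulation achieves any inverse-polynomial additive error.

## VI. Numerical Example

We take the four devices of [1], with (energy, power) ratings $(8,2)$, $(12,4)$, $(6,3)$ and $(7,7)$ in kWh and kW. Here $h_q$ equals $4,3,2,1,0$ on the ranges $q=1$–$2$, $3$–$6$, $7$–$9$, $10$–$16$ and $17$–$18$ respectively. For the hourly requests $(4,18,12,1)$, recursion (4) returns the 5 kWh reported in [1].

Now let the four requests be independent and uniform on $\{1,4,12,18\}$ kW. By level 12, the 256 sequences have merged into the six entries of Table I. Each of the remaining $N$ hours has a request of 18 kW with probability one half.

**Table I.** State of the convolution at 12 kW, and its completion.

| $N$ | $W_{12}$ | Probability | $\Gamma_4$ with $0,\dots,N$ hours at 18 kW | Conditional mean |
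|---|---|---|---|---|
| 4 | 19 | 1/16 | 15, 21, 27, 33, 39 | 27 |
| 3 | 11 | 2/16 | 7, 13, 19, 25 | 16 |
| 3 | 9 | 2/16 | 5, 11, 17, 23 | 14 |
| 2 | 3 | 6/16 | 0, 5, 11 | 21/4 |
| 1 | 0 | 4/16 | 0, 2 | 1 |
| 0 | 0 | 1/16 | 0 | 0 |

It follows that $\mathrm{EENS}=245/32$ kWh and $\mathbb P(\Gamma_4>0)=23/32$.

## VII. Conclusions and Future Work

Heterogeneity of a storage fleet does not by itself prevent exact adequacy assessment. Under optimal discharge, the fleet contributes one scalar recursion to a convolution over power levels. Unrestricted demand chronology makes exact evaluation hard, and partial recharging makes even approximation hard.

Two questions remain open. One is whether the exponent in Theorem IV.3 can be made linear in $r$. The other is whether the discharge-only indices can be approximated in time polynomial in both the horizon and the number of dissimilar generators. The algorithms have also yet to be benchmarked on full-scale systems.

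## Appendix

### A. Proof of Lemma IV.1

We have $\sum_{\tau\le t}(P_\tau-p)^+=\max_S[\sum_{\tau\in S}P_\tau-p|S|]$. Since $R$ is non-increasing,

$$
\min_{p\ge0}[pk+\Omega(p)]=\int_0^kR(s)\,ds=\varphi(k),
$$

with the minimum attained at $p=R(k)$. Substituting into Theorem III.1 and exchanging the two maxima gives the first equality in (3).

The increments $\delta_j=\varphi(j)-\varphi(j-1)$ are non-increasing integers in $[0,M]$. For integer $p\ge0$,

$$
\sum_{q>p}h_q=\sum_j(\delta_j-p)^+,\qquad \sum_{q>p}N_t(q)=\sum_{\tau\le t}(P_\tau-p)^+.
$$

Moreover $pk+\sum_j(\delta_j-p)^+\ge\varphi(k)$, with equality at $p=\delta_{k+1}$. The same exchange of maxima gives the second equality.

Finally, induction on $q$ shows that $W_q=\max_{0\le p\le q}\sum_{j=p+1}^q(N_t(j)-h_j)$. ∎

### B. Proof of Lemma IV.2

For $0\le k\le K$, let $H_k=\{k+1,\dots,K\}$. By the definition of cut rank, we can choose:

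- a matrix $A_k$ with $r+1$ rows, whose row space is spanned by $\alpha_{H_k}^{\mathsf T}$ and the rows $Q_{j,H_k}$ with $j\le k$;
- a matrix $\tilde A_k$ with $r+1$ columns, whose column space is spanned by $\beta_{H_k}$ and the columns $Q_{H_k,j}$ with $j\le k$.

Take $\alpha^{\mathsf T}$ as the first row of $A_0$, and $\beta$ as the first column of $\tilde A_0$.

Restricting the spaces for $k-1$ to $H_k$ gives subspaces of those for $k$. Gaussian elimination therefore yields vectors $a,\tilde a,c,\tilde c$ and square matrices $U,\tilde U$, of dimension $r+1$ and depending on $k$, such that

$$
A_{k-1}=\begin{bmatrix}a&UA_k\end{bmatrix},\quad
\tilde A_{k-1}=\begin{bmatrix}\tilde a^{\mathsf T}\\ \tilde A_k\tilde U\end{bmatrix},\quad
Q_{k,H_k}=c^{\mathsf T}A_k,\quad Q_{H_k,k}=\tilde A_k\tilde c .
$$

Mark each visit to state $j$ by an indeterminate $s_j$. Let $(Z_k)_{ij}$ be the formal sum, over non-empty state sequences from $i$ to $j$ within $H_k$, of the product of their transition probabilities and marks. Put $Y_k=A_kZ_k\tilde A_k$, so that $Y_K=0$. Then $\pi(\ell)$ is the coefficient of $\prod_js_j^{\ell_j}$ in $(Y_0)_{11}$.

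A sequence within $H_{k-1}$ either avoids state $k$, or splits at its visits to $k$ into an initial part, some returns and a final part. Hence $Y_{k-1}=F_k(s_k,Y_k)$, where

$$
F_k(s,Y)=UY\tilde U+\frac{s\,(a+UY\tilde c)(\tilde a^{\mathsf T}+c^{\mathsf T}Y\tilde U)}{1-s\,(Q_{kk}+c^{\mathsf T}Y\tilde c)}.
$$

For a matrix $Y$, write $Y^{\mathbf m}=\prod_{i,j}Y_{ij}^{\mathbf m_{ij}}$. Treating the entries of $Y$ as indeterminates, define $C_k$ by

$$
F_k(s,Y)^{\mathbf m}=\sum_{\ell,\mathbf m'}C_k(\mathbf m,\mathbf m',\ell)\,s^\ell\,Y^{\mathbf m'}.
$$

The entries of $Y_k$ involve only $s_{k+1},\dots,s_K$ and have no constant term. With square brackets denoting coefficient extraction, it follows that

$$
\Big[\prod_{j\ge k}s_j^{\ell_j}\Big]Y_{k-1}^{\mathbf m}
=\sum_{\mathbf m'}C_k(\mathbf m,\mathbf m',\ell_k)\Big[\prod_{j>k}s_j^{\ell_j}\Big]Y_k^{\mathbf m'},
$$

and that terms with $\mathbf m'\notin\mathcal M$ vanish. Iterate from $\mathbf m=\mathbf m^\circ$. Since $Y_K^{\mathbf m'}$ equals one for $\mathbf m'=0$ and zero otherwise, we obtain (5).

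To compute the coefficients, truncate all series at degree $T$ in $s$ and total degree $T$ in $Y$. Each series then has at most $(T+1)|\mathcal M|$ coefficients, where $|\mathcal M|\le(T+1)^{(r+1)^2}$. Expanding the denominator takes $T$ multiplications of series, and each $F_k^{\mathbf m}$ takes one more. This gives the stated bound. ∎

### C. Proof of Theorem IV.3

A sequence of choices $\ell_1,\dots,\ell_K$ in Algorithm 1 ends with $N=0$ exactly when $\sum_k\ell_k=t$. In that case the counter on entering stage $k$ is $\ell_k+\dots+\ell_K$, which equals $N_t(q)$ for $v_{k-1}<q\le v_k$. Also $N_t(q)=0$ for $q>v_K$. The variable $w$ therefore follows (4), and its final value is $\Gamma_t$.

By (5), the total weight carried by these choices is $\pi(\ell)$. So the algorithm assigns to each outcome the total weight of the state sequences that produce it.

The distribution of $\gamma_1$ is immediate. For $t\ge2$, fix the state $j$ at step $t$. Run the algorithm with horizon $t-1$ and with $\beta$ equal to column $j$ of $Q$. Carry a second variable $w'$, updated as in (4) with $N+\mathbb 1[q\le v_j]$ in place of $N$. The final pair $(w,w')$ is $(\Gamma_{t-1},\Gamma_t)$. Summing over $j$ gives $\mathbb P(\gamma_t=y)$ for every $y>0$, since an event that has ended produces no shortfall.

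At most $KT$ runs are needed. Each table has at most $|\mathcal M|(T+1)(TM+1)^2$ entries, and each entry has at most $|\mathcal M|(T+1)$ successors. This proves the operation count.

For fixed $r$, the data defining the $F_k$ have polynomial bit length, because each $A_k$ and $\tilde A_k$ can be selected directly from the input vectors. Every subsequent quantity is a sum of at most exponentially many products of $O(KT)$ of these data. Over a common denominator, all such quantities have polynomial bit length. ∎

### D. Proof of Corollary IV.4

To find the distribution of $\gamma_t$, truncate the horizon at $t$ and treat step $t$ as a separate period. Fix the first state of every period, for which there are at most $K^{J+1}$ choices. Apart from the initial probability, the weight of a sequence factorises over the periods. In each factor, $\alpha$ is a unit vector and $\beta$ lists the transition probabilities into the next fixed state, with $\beta=\mathbf 1$ for the last period.

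Apply Lemma IV.2 to each factor. Process the states of all periods in ascending order of request, carrying one pair $(\mathbf m,N)$ per period. At each level, $N_t(q)$ is the sum of the counters, and $N_{t-1}(q)$ is the same sum without the last period. Both instances of (4) can thus be updated as before. For fixed $J$ and $r$, the tables have polynomial size. ∎

### E. Proof of Corollary IV.5

Suppose that the event lasts at least $\bar e$ steps. Every request in these steps is at least one, and $\varphi(k)\ge\min\{k,\bar e\}$. By (3), the energy served in these steps is

$$
\min_{S\subseteq\{1,\dots,\bar e\}}\Big[\sum_{\tau\le\bar e,\ \tau\notin S}P_\tau+\varphi(|S|)\Big]\ge\bar e .
$$

The fleet is then empty, so $\gamma_t=P_t$ for $t>\bar e$. The state probabilities at step $t$ are $\alpha^{\mathsf T}Q^{t-1}$, and summing over $t>\bar e$ gives the two matrix terms. Theorem IV.3 with $T=\bar e$ supplies the remaining terms. ∎

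### F. Proof of Theorem V.1

Counting the independent sets of a given size $\kappa$ in a graph is #P-hard, since in line graphs it includes counting perfect matchings [19]. Let the graph have $\nu$ vertices and edges $1,\dots,m$. We may assume that $m\ge1$ and $1\le\kappa\le\nu-1$.

Call $d_t+1$ the *level* of step $t$, and call a maximal sequence of consecutive outage steps a *run*. Let $N^0(q)=\#\{t:d_t\ge q\}$, and let $b_q$ be the number of outage steps of level $q$. Then

$$
N_T(q)=N^0(q)+b_q. \tag{6}
$$

*Construction.* Put $M=2m+1$. For each vertex, the trace has a block of $m$ steps followed by a separator step of level $M$. The $j$th step of the block has level $2j$ if the vertex lies on edge $j$, and level $2j-1$ otherwise. Define

$$
a_{2j}=1,\qquad a_{2j-1}=\kappa-1\quad(1\le j\le m),\qquad a_M=0,\qquad h_q=N^0(q)+a_q .
$$

The difference $N^0(q)-N^0(q+1)$ is the number of steps of level $q+1$, which is at least $a_{q+1}$. Hence $h$ is non-increasing, and is realised by $M$ unit-power devices with energies $h_q$. By (3) and (6),

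$$
\Gamma_T=0\iff\sum_{q>p}b_q\le\sum_{q>p}a_q\quad\text{for all }p\in\{0,\dots,M\}. \tag{7}
$$

*Counting patterns.* Let $n_{jk}$ count the outage patterns with $j$ runs, $k$ outage steps and $\Gamma_T=0$. Taking $p=M-1$ in (7) excludes outages at separators. A pattern counted by $n_{\kappa,\kappa m}$ must therefore consist of $\kappa$ whole blocks.

For any choice of $\kappa$ whole blocks, $b_{2j-1}+b_{2j}=\kappa$ for every edge $j$. Condition (7) then reduces to $b_{2j}\le1$ for every $j$, which says that the chosen vertices are independent. Thus $n_{\kappa,\kappa m}$ is the required count.

Every pattern with $\Gamma_T=0$ has $B_T=0$, so

$$
\mathbb P(\Gamma_T=0)=\sum_{0\le j\le k\le T-j}n_{jk}\,(\lambda\mu)^j(1-\mu)^{k-j}(1-\lambda)^{T-k-j}.
$$

The polynomial multiplying $n_{jk}$ equals $(1-\lambda)^T\xi^j\zeta^k$, where

$$
\xi=\frac{\lambda\mu}{(1-\lambda)(1-\mu)},\qquad \zeta=\frac{1-\mu}{1-\lambda}.
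$$

The map $(\lambda,\mu)\mapsto(\xi,\zeta)$ has non-zero Jacobian, so these polynomials are linearly independent. Their degree in each variable is at most $T$. The values of $\mathbb P(\Gamma_T=0)$ on a rational $(T+1)\times(T+1)$ grid in the given open set therefore determine every $n_{jk}$, by linear algebra in polynomial time.

*Reduction to EENS.* Add a device of unit power and unit energy. This raises $\varphi(k)$ by one for $k\ge1$, so by (3) it replaces $\Gamma_T$ by $(\Gamma_T-1)^+$. The fall in EENS is $\mathbb P(\Gamma_T>0)$.

*Reduction to LOLE.* Give the $M$ devices energies $h_q+1$, and append a step with $d_{T+1}=M$. Primes denote this instance. If $B_{T+1}=1$, the last request exceeds the total power rating, so $\gamma'_{T+1}>0$. If $B_{T+1}=0$, then (3) gives $\Gamma'_{T+1}=\Gamma_T$ and $\Gamma'_T\le(\Gamma_T-1)^+$. Hence

$$
\mathbb P(\gamma'_{T+1}>0)=1-(1-\lambda)\,\mathbb P(\Gamma_T=0).
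$$

The left side is the difference between the LOLE values for horizons $T+1$ and $T$. ∎

### G. Proof of Theorem V.2

Order the devices by descending initial time-to-go, and put $p_j=\sum_{i\le j}\bar p_i$. Then $\varphi(k)=\min_{0\le j\le n}[kp_j+\sum_{i>j}e_i]$. By (3),

$$
\Gamma_T=\max_{0\le j\le n}G_j,\qquad G_j\doteq\sum_t(P_t-p_j)^+-\sum_{i>j}e_i .
$$

For EENS, let $X=\Gamma_T$ and $\psi(g)=g^+$. For LOLE, let $X$ be the number of shortfall steps and $\psi(g)=\mathbb 1[g>0]$. In both cases $X=0$ exactly when $\sum_j\psi(G_j)=0$.

Add an absorbing state for the end of the event. For each $j$, a forward recursion gives the joint distribution of the chain state and the partial sum of $(P_t-p_j)^+$ at every step, in $O(K^2T^2M)$ operations. This yields $\omega_j=\mathbb E[\psi(G_j)]$ and $\omega=\sum_j\omega_j$. If $\omega=0$, the index is zero.

Otherwise, draw $j$ with probability $\omega_j/\omega$. Draw the terminal state and sum with their probabilities reweighted by $\psi(G_j)/\omega_j$, and sample the rest of the path backwards from the stored tables. Return

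$$
\hat X=\frac{\omega X}{\sum_j\psi(G_j)}.
$$

The sampled path has density $\sum_j\psi(G_j)/\omega$ relative to the original distribution, so $\mathbb E[\hat X]=\mathbb E[X]$.

Put $a=\omega/(n+1)$. Then $a\le\hat X\le\rho a$, with $\rho=n+1$ for EENS and $\rho=(n+1)T$ for LOLE. Writing $\bar X$ for the mean, the inequality $\mathbb E[(\rho a-\hat X)(\hat X-a)]\ge0$ gives

$$
\operatorname{Var}\hat X\le(\rho a-\bar X)(\bar X-a)\le\frac{(\rho-1)^2}{4\rho}\bar X^2\le\frac{\rho-1}{4}\bar X^2 .
$$

A median of means of $O(\rho\,\varepsilon^{-2}\log(1/\delta))$ samples therefore has relative error at most $\varepsilon$ with probability at least $1-\delta$. ∎

*Variant for many generators.* Let $P_t=(d_t+\sum_gc_gB_{g,t})^+$, with independent two-state generators of capacities $c_g$. Since $\varphi$ is non-decreasing, (3) gives $\Gamma_T=\max_SG_S$, where

$$
G_S=\sum_{t\in S}d_t-\varphi(|S|)+\sum_gc_g\sum_{t\in S}B_{g,t}.
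$$

Each $G_S$ is a sum of independent terms. The proof above applies with generators in place of time steps, their outage patterns as states, and $2^T$ in place of $n+1$.

### H. Proof of Theorem V.3

We reduce from the NP-complete problem of deciding whether a simple graph has a clique of size $\kappa$ [20]. Let the graph have $\nu$ vertices and $m$ edges, the edges being labelled $2,\dots,m+1$. We may assume that $4\le\kappa\le\nu$, that $\theta\doteq\binom\kappa2\le m$, and that $\nu$ is large. Set

$$
L=\nu^8,\qquad \lambda=2^{-L},\qquad \mu=\tfrac12,\qquad g=(\kappa+1)L .
$$

A *gap* is a sequence of $g$ steps with $d_t=0$. Runs are defined as in Appendix F.

*Construction.* The trace has three phases.

1. For each vertex there is a block followed by a gap. The block has one step with $d_t=q-1$ for each incident edge $q$. This phase lasts $T_1=2m+\nu g$ steps. Define $N^0(q)$ and $b_q$ as in Appendix F, for this phase alone.
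2. There is one step in which $-d_t$ exceeds the sum of the charge ratings by one.
3. There are $\sum_{q\ge2}e_q-\theta+1$ *drain steps* with $d_t=2$, each preceded by a gap.

The fleet has $m+1$ initially full devices of unit discharge power. For $q\ge2$, device $D_q$ has energy $e_q=(m+2-q)T_1$ and charge rating $N^0(q)+1$. These energies determine the horizon $T$. Device $D_1$ has energy $e_2+T$ and charge rating $T_1$. We have $T=O(\nu^7L^2)=O(\nu^{23})$, so the instance has polynomial size.

*Unserved energy.* Condition (2) holds over the first phase. There is therefore no shortfall in it, and $D_q$ delivers $N^0(q)+b_q$ units. After the recharge, $D_1$ is full and each other $D_q$ is $(b_q-1)^+$ units below full.

For $q\ge2$ we have $b_q\le2$. The total missing energy $\Delta$ is thus the number of edges whose two steps were both outages.

Let $o$ be the number of drain steps that are outages. Over the third phase, $N(1)\le T\le e_1$, $N(2)$ is the number of drain steps, $N(3)=o$, and $N(q)=0$ for $q>3$. Device $D_3$ enters this phase with at least $\kappa$ units. Applying (3) to this phase gives

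$$
\Gamma_T=(\Delta+o-\theta+1)^+\qquad\text{whenever }o\le\kappa. \tag{8}
$$

In all cases $\Gamma_T\le3T$. Also $\mathrm{LOLE}\le\mathrm{EENS}$, because shortfalls are integers.

*If a clique exists.* Consider the pattern whose outages are exactly the $\kappa$ blocks of the clique. It has $\Delta=\theta$ and $o=0$, so $\Gamma_T=1$. It has at most $2m$ outage steps, and hence

$$
\mathrm{EENS}\ge\mathrm{LOLE}\ge\lambda^\kappa4^{-m}(1-\lambda)^T\ge\tfrac12\lambda^\kappa4^{-m}. \tag{9}
$$

*If no clique exists.* Consider a pattern with at most $\kappa$ runs, none longer than $g$. Each run meets at most one block or drain step. If $j$ blocks are met, then $j+o\le\kappa$ and $\Delta\le\binom j2$.

For $j=\kappa$, we have $o=0$ and $\Delta<\theta$, since there is no clique. For $j<\kappa$, convexity in $j$ and $\kappa\ge4$ give

$$
\Delta+o\le\binom j2+\kappa-j\le\max\{\kappa,\ \theta-\kappa+2\}<\theta .
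$$

In either case $\Gamma_T=0$ by (8).

The probability of more than $\kappa$ runs is at most $(T\lambda)^{\kappa+1}$. The probability of a run longer than $g$ is at most $T2^{-g}=T\lambda^{\kappa+1}$. Therefore

$$
\mathrm{LOLE}\le\mathrm{EENS}\le6\,T^{\kappa+2}\lambda^{\kappa+1}. \tag{10}
$$

The ratio of the bounds (9) and (10) is $2^{L-O(\nu^2)}$. Since $T^{1/3}=o(L)$, this exceeds $\big(2^{T^{1/3}}\big)^2$ for large $\nu$. An approximation of either index within the stated factor thus decides whether the clique exists. ∎
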